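# Sharp scaling of the Kalman filter for traffic estimation under switches among observable modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable traffic estimators divide a freeway into sections of $n$ cells and run a Kalman filter on the *switching mode model* (SMM) of each section. For a section that switches arbitrarily among the observable modes, Sun and Work bounded the error covariance after $k\ge n-2$ steps by $e^{O(n^2)}$, independently of the prior. This article determines how far that bound can be improved. We assume that the modes are known, the two end cells are measured, the noise covariances are bounded above and below, and the Courant numbers lie strictly between 0 and 1. The covariance is shown to be at most $Cn^2e^{Cn^2/k}$ for every prior and every sequence of observable modes. For large $n$, we construct sequences of freeflow and congested modes for which no prior-independent bound is smaller than $cn^2e^{cn^2/k}$. Hence, in the worst case, order $n^2$ steps are necessary and sufficient for the covariance to reach its long-run order $n^2$. We also obtain a residence time for the mean error that does not depend on the initial covariance and is optimal in $n$ up to a logarithmic factor.

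**Index terms.** Traffic estimation, Kalman filter, switched systems, observability, total positivity.

## 1. Introduction

Partitioning a freeway into sections of $n$ cells makes Kalman filtering affordable, at $O(n^3)$ operations per section and time step. The effect of $n$ on accuracy is much less understood. Three questions remain even when the traffic model stays observable: (*i*) how large the error covariance can become under switching; (*ii*) how long the filter needs to recover from an arbitrarily poor prior; and (*iii*) whether the time required in observable modes can be fixed before the filter is run. This article addresses all three.

The SMM and the observability of its modes are due to Muñoz et al. [2], and observers for it are designed in [3], [4]. The closest work is that of Sun and Work [1] on the *distributed local Kalman consensus filter* (DLKCF); see also [5]. They prove that any $n-2$ consecutive observable modes determine the state. Using the Gramian bounds of [6], they deduce a covariance bound that is independent of the prior and of the switching sequence [1, Lemma 4.1]. Its explicit form is of size $e^{\Theta(n^2)}$ [1, Corollary 4.2]. Their residence time depends on the covariance at the start of the observable interval, and is therefore computed online [1, Proposition 4.10 and Remark 4.12]. A recent analysis of distributed filters for second-order traffic models [7] takes a uniform Gramian bound as a hypothesis. We know of no earlier sharp bound in $n$ for the switched model.

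Related estimates appear in the control of parabolic equations. Observing the heat equation in time $T$ costs $e^{\Theta(1/T)}$ [8], [9], and the interplay of dissipation and observation used below goes back to [10]. Fully discrete Carleman estimates allow time-dependent coefficients but leave an exponentially small remainder [11], [12], which an arbitrary prior would amplify. Exact results with bounded time-dependent potentials are given in [13] for a space-discrete model and in [14] for the one-dimensional heat equation. A large constant drift is treated in [15]. These results do not cover the SMM. On the diffusive scale its drift is of order $n$, jumps at an arbitrarily moving point, and may reverse at every step.

Our proof uses total positivity in place of Carleman estimates. Several ingredients are classical:

- the random walk representation of upwind schemes [16];
- determinant formulas for non-intersecting paths [17], [18];
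- the Vandermonde martingale [19];
- the approach of Micchelli and Pinkus to widths of totally positive kernels (see [20]).

The lower bound uses exponential weights in the manner of Davies [21].

The article contributes three results for a section that switches among known observable modes: (*i*) an observability inequality without remainder, uniform in the switching sequence (Section 4-B); (*ii*) upper and lower bounds of the form $n^2e^{\Theta(n^2/k)}$ for the worst-case covariance, over the whole range $k\ge n-2$ (Section 4-C); and (*iii*) an offline residence time of order $n^2\log n$ for halving the mean error, up to the effect of the consensus term, with a lower bound of order $n^2$ (Section 4-D).

Compared with [1], the bound $e^{\Theta(n^2)}$ becomes $e^{\Theta(n)}$ at $k=n-2$ and $\Theta(n^2)$ for $k\ge n^2$, and neither order can be lowered. The constants are not optimized. The lower bounds switch directly between freeflow and congestion. This is allowed in [1], but we do not claim the lower bounds under the graph constraints of [4].

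## 2. Traffic model in the observable modes

### A. Switching mode model

Consider a section of $n\ge4$ cells with freeflow speed $v_{\rm m}$ and congestion wave speed $w$. Set $\alpha=v_{\rm m}\Delta t/\Delta x$ and $\beta=w\Delta t/\Delta x$, and assume
$$\theta=\min\{\alpha,1-\alpha,\beta,1-\beta\}>0 .$$
Let $\Theta_s$ be the $s\times s$ matrix with $1-\alpha$ on the diagonal and $\alpha$ just below it. Let $\Delta_s$ have $1-\beta$ on the diagonal and $\beta$ just above it. The set $\mathcal A_{\rm O}$ of observable transition matrices consists of
$$A_{\rm FF}=\Theta_n+\alpha e_1e_1^T,\qquad A_{\rm CC}=\Delta_n+\beta e_ne_n^T,\qquad A^s_{\rm CF}=\operatorname{diag}(\Delta_s,\Theta_{n-s}),\quad 1\le s<n .$$
They describe freeflow, congestion, and an expansion fan between cells $s$ and $s+1$. After known affine terms are dropped, the densities and measurements satisfy
$$\rho_{t+1}=A_t\rho_t+\omega_t,\qquad z_t=H\rho_t+v_t,\qquad H=(e_1,e_n)^T .$$
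Time $0$ is the start of an observable interval. The sequence $A_0,\dots,A_{k-1}\in\mathcal A_{\rm O}$ is deterministic and otherwise arbitrary.

### B. Interior dynamics and outflows

Let $m=n-2$, and label the interior cells $1,\dots,m$. For $u\in\mathbb R^m$, define the interior matrix $M_t$ and the *outflows* $y_t^\pm(u)$ by
$$A_t\operatorname{col}(0,u,0)=\operatorname{col}\big(y_t^-(u),\,M_tu,\,y_t^+(u)\big).\tag{1}$$
Then $M_t=\operatorname{diag}(\Delta_{s_t},\Theta_{m-s_t})$ for some $s_t\in\{0,\dots,m\}$, and
$$y_t^-(u)=\beta u^1\,\mathbb 1\{s_t\ge1\},\qquad y_t^+(u)=\alpha u^m\,\mathbb 1\{s_t<m\}.$$
The rows of $M_t$ sum to at most one.

Equation (1) is one step of a random walk. A walker in cell $l\le s_t$ moves to $l-1$ with probability $\beta$, a walker in cell $l>s_t$ moves to $l+1$ with probability $\alpha$, and otherwise it stays. It exits on reaching $0$ or $m+1$.

Put $\Phi_{t',t}=M_{t'-1}\cdots M_t$. A *free solution* satisfies $u_{t+1}=M_tu_t$ for $0\le t<k$. For such a solution write $y_t^\pm=y_t^\pm(u_t)$ and
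$$\mathcal Y=m^{-1/2}\sum_{t=0}^{k-1}\big(|y_t^-|+|y_t^+|\big).$$
Let $T_{t',t}$ be the matrix that maps $u_t$ to
$$\operatorname{col}\big(y_t^-,\dots,y_{t'-1}^-,\ u_{t'},\ y_{t'-1}^+,\dots,y_t^+\big).$$
Its middle $m$ rows are called *cell rows*, and the others *exit rows*. Its entries are nonnegative and each of its columns sums to one.

## 3. The local filter

The noises $\omega_t$ and $v_t$ are independent, white, zero-mean and Gaussian, with covariances $q_1I\le Q_t\le q_2I$ and $r_1I\le R_t\le r_2I$, where $q_1,r_1>0$. As in the observable-mode analysis of [1], the agent knows $A_t$. Starting from an arbitrary $\Gamma_{0|-1}>0$, the DLKCF computes
$$\Gamma_{t|t}^{-1}=\Gamma_{t|t-1}^{-1}+H^TR_t^{-1}H,\qquad \Gamma_{t+1|t}=A_t\Gamma_{t|t}A_t^T+Q_t .$$
Its state update is the Kalman update plus a consensus term of norm at most $\hat c$ [1, (13)]. The mean error therefore obeys
$$\boldsymbol\eta_{t|t}=F_tA_{t-1}\boldsymbol\eta_{t-1|t-1}+\delta_t,\qquad F_t=I-K_tH=\Gamma_{t|t}\Gamma_{t|t-1}^{-1},\qquad\|\delta_t\|\le\hat c,\tag{2}$$
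where $K_t$ is the Kalman gain. When $\hat c=0$ this is the ordinary Kalman filter, and $\Gamma_{t|t}$ is its true error covariance.

We use the standard least squares description of the covariance [6]:
$$x^T\Gamma_{k|k}^{-1}x=\min_{x_0,\dots,x_{k-1};\ x_k=x}\Big\{x_0^T\Gamma_{0|-1}^{-1}x_0+\sum_{t<k}\|x_{t+1}-A_tx_t\|^2_{Q_t^{-1}}+\sum_{t\le k}\|Hx_t\|^2_{R_t^{-1}}\Big\}.\tag{3}$$
Up to constant factors, the two sums in (3) add up to
$$\mathcal J=\sum_{t<k}\|x_{t+1}-A_tx_t\|^2+\sum_{t\le k}\|Hx_t\|^2 .$$

Throughout, $\|\cdot\|$ is the 2-norm and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The positive constants $c$, $C$ and $n_0$ depend only on $\alpha,\beta,q_1,q_2,r_1,r_2$. Unnumbered constants may change from line to line.

## 4. Sharp performance analysis in the observable modes

### A. Structure of the interior dynamics

Vectors in $\mathbb R^m$ are extended by zero to $\mathbb Z$, and $(\nabla u)^l=u^l-u^{l-1}$. For a set $E$ of cells, $P_E$ is the projection that replaces the entries in $E$ by zero. The first lemma quantifies the numerical diffusion of the model.

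**Lemma 4.1.** *Let $\kappa=\theta^2/2$.*

*(i) For all $u$, $\|M_tu\|^2\le\|u\|^2-\kappa\|\nabla u\|^2$.*

*(ii) Let $j,d$ be positive integers and $|E|\le jd$. On a subspace of codimension at most $j-1$,*
$$\|u\|^2\le4\|P_Eu\|^2+32d^2\|\nabla u\|^2 .$$

*Proof.* See Appendix A. □

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. This property is preserved by products, by positive row scalings and by deletion of rows. The next lemma uses the absence of shocks: an observable mode never drives two walkers toward each other.

**Lemma 4.2.** *The matrix $T=T_{t',t}$ is TN. For every set of cells $X=\{x_1<\dots<x_N\}$,*
$$\sum_{|S|=N}\det T_{S,X}\ \ge\ \prod_{i<i'}\frac{x_{i'}-x_i}{m+1},$$
*where $S$ runs over sets of rows.*

*Proof.* See Appendix B. □

Sign changes of a vector are counted after its zero entries are deleted.

**Lemma 4.3.** *Let $T$ be TN and let $q\ge1$.*

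*(i) If $T$ is square, then for every $x$ there is a vector $f$ with fewer than $q$ sign changes such that $\|Tx-f\|\le\sigma_q(T)\|x\|$.*

*(ii) Let $f$ have fewer than $q$ sign changes. Let $W$ be a matrix with $|Wz|\le|f|$ entrywise for all unit vectors $z$. Then $\sigma_q(TW)\le\|Tf\|$.*

*Proof.* See Appendix C. □

The last lemma handles the shortest windows. It is a quantitative form of the rank argument in [1, Appendix B].

**Lemma 4.4.** *There is $C_1$ such that every free solution with $k\ge m$ satisfies $\|u_0\|\le e^{C_1m}\mathcal Y$.*

*Proof.* See Appendix D. □

### B. Observability under arbitrary switching

We show that a free solution cannot both decay slowly and have very small outflows. Such a solution would be close to a vector with few sign changes, which forces it to concentrate on fewer cells. Concentration in turn reduces the number of sign changes. Repeating the two steps confines the solution to so few cells that it must decay quickly.

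Fix a positive multiple $d$ of 32 with $d\le m$, and let $p$ be the smallest power of two with $pd\ge m$. For $j\in\{1,2,4,\dots,p\}$ define
$$\ell_j=j\log_2(2p/j),\qquad L_j=\ell_1+\ell_2+\ell_4+\dots+\ell_j .$$
For $j=2^{-i}p$ we have $\ell_j=j(i+1)$, so
$$pd<2m,\qquad \ell_j\ge\log_2(2p),\qquad L_j\le j\sum_{a\ge0}2^{-a}(i+1+a)\le4\ell_j .\tag{4}$$

Fix a starting time $t$, and discard the exit rows of $T_{t',t}$ that vanish identically. Row weights $\varpi_e$ are *admissible* if:

- each cell row has weight one;
- each exit row has weight at least its row sum;
- the exit weights add up to at most $2m$.

Set $\tilde T_{t'}=\operatorname{diag}(\varpi)^{-1/2}T_{t',t}$. For $T=T_{t',t}$, the Cauchy–Schwarz inequality gives $(Tx)_e^2\le\varpi_e\sum_lT_{el}(x^l)^2$. Since the columns of $T$ sum to one,
$$\|\tilde T_{t'}\|\le1 .\tag{5}$$

**Lemma 4.5.** *There is $C_2$ with the following property. Let $\tau\ge C_2d^2\ell_j$ be an integer with $t+\tau\le k$, and fix admissible weights. For $t\le t'<t+\tau$, let $E_{t'}$ be a set of at most $jd$ cells, and let $T^\circ_{t'}$ be $\tilde T_{t'}$ with the cell rows in $E_{t'}$ deleted. If $f\in\mathbb R^m$ has fewer than $2j$ sign changes, then some set $E$ of $jd/2$ cells satisfies*
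$$\|P_Ef\|\le e^{C_2\ell_j}\max_{t\le t'<t+\tau}\|T^\circ_{t'}f\| .$$

*Proof.* **Step 1. Test vectors.** Let $E$ consist of the $jd/2$ cells where $|f|$ is largest, and let $h=\min_E|f|$. Then $\|P_Ef\|\le\sqrt m\,h$.

Put $N=8j$ and $b=d/32$. List $E$ in increasing order, cut it into $2N$ consecutive groups of $b$ cells, and keep every other group. Let the $N$ columns of $W$ be the indicators of the retained groups, divided by $\sqrt b$. These columns are orthonormal, and $h\sqrt b\,|Wz|\le|f|$ for every unit vector $z$. By Lemma 4.3(ii),
$$h\sqrt b\;\sigma_{2j}(T^\circ_{t'}W)\le\|T^\circ_{t'}f\| .$$
By (4), $m/b\le32p\le e^{C\ell_j}$. It thus suffices to find one time $t'$ with $\sigma_{2j}(T^\circ_{t'}W)\ge e^{-C\ell_j}$.

**Step 2. A lower bound before rows are deleted.** There are $b^N$ sets $X$ with one cell in each retained group. Each satisfies $x_{i'}-x_i\ge(i'-i)b$. From $a!\ge(a/e)^a$ and the convexity of $a\log a$,
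$$\prod_{i<i'}(i'-i)=\prod_{a=1}^{N-1}a!\ge\Big(\frac N{2e}\Big)^{\binom N2}.$$
The product in Lemma 4.2 is therefore at least $\big(j/(16ep)\big)^{\binom N2}\ge e^{-CN\ell_j}$. The Cauchy–Binet formula gives
$$\sum_{|S|=N}\det(T_{t',t}W)_S\ge b^{N/2}e^{-CN\ell_j}.$$
The row weights add up to at most $3m$. Hence, by the Cauchy–Schwarz inequality,
$$\prod_{i=1}^N\sigma_i(\tilde T_{t'}W)=\Big(\sum_{|S|=N}\det(\tilde T_{t'}W)_S^2\Big)^{1/2}\ge\Big(\frac b{3m}\Big)^{N/2}e^{-CN\ell_j}.$$
All these singular values are at most one by (5). Consequently, for a suitable $C$ and every $t'$,
$$\sigma_{4j}(\tilde T_{t'}W)\ge\epsilon:=e^{-C\ell_j}.\tag{6}$$

**Step 3. The test vectors leave the sets $E_{t'}$.** Suppose that $\sigma_{2j}(T^\circ_{t'}W)\le\epsilon/4$ at time $t'$, and write $x=\Phi_{t',t}Wz$. Intersect the following three subspaces of vectors $z$:

- one of dimension $4j$ on which $\|\tilde T_{t'}Wz\|\ge\epsilon\|z\|$, given by (6);
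- one of codimension less than $2j$ on which $\|T^\circ_{t'}Wz\|\le\epsilon\|z\|/4$;
- one of codimension less than $j$ on which Lemma 4.1(ii) applies to $x$ and $E_{t'}$.

The intersection has dimension at least $j$. On it we have $\epsilon^2\|z\|^2\le\|x\|^2+\epsilon^2\|z\|^2/16$, so
$$\epsilon^2\|z\|^2\le2\|x\|^2,\qquad 4\|P_{E_{t'}}x\|^2\le\tfrac12\|x\|^2,\qquad \|\nabla x\|^2\ge\frac{\|x\|^2}{64d^2}.$$
Define $G_{t'}=\epsilon^2I+W^T\Phi_{t',t}^T\Phi_{t',t}W$. By Lemma 4.1(i), $G_{t'+1}\le G_{t'}$ at every time. On the intersection, moreover,
$$z^T(G_{t'}-G_{t'+1})z\ge\kappa\|\nabla x\|^2\ge\frac{\kappa}{192d^2}\,z^TG_{t'}z .$$
By the min-max principle, $\log\det G_{t'}$ drops by at least $\kappa j/(192d^2)$ in this step.

Since $\epsilon^2I\le G_{t'}\le2I$, the total drop is at most $N\log(2/\epsilon^2)\le Cj\ell_j$. There are thus at most $Cd^2\ell_j$ such times. For $C_2$ large enough, some $t'$ in the window satisfies $\sigma_{2j}(T^\circ_{t'}W)>\epsilon/4$, as required. □

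The next lemma carries out the repeated halving.

**Lemma 4.6.** *Let $c_0=\kappa/256$. There is $C_3\ge1$ with the following property. Let $u$ be a free solution, let $C_3md\le t_*\le k-C_3md$, and suppose that*
$$\|u_{t_*-s}\|\le e^{c_0s/(8d^2)}\|u_{t_*}\|\qquad\text{for }0\le s\le C_3md .\tag{7}$$
*Then $\|u_{t_*}\|\le e^{C_3m/d}\,\mathcal Y$.*

*Proof.* Let $\Lambda\ge C_2$ be a large constant, $\Lambda'=\lceil8\Lambda/c_0\rceil$ and $C_3=8\Lambda'$. By (4),
$$\Lambda'd^2L_p\le C_3md,\qquad\Lambda L_p\le C_3m/d .$$
We may normalize $\|u_{t_*}\|=1$, so that $\mathcal Y>0$ by Lemma 4.4. Suppose for contradiction that $\mathcal Y\le e^{-\Lambda L_p}$. We prove the following statement for $j=p,p/2,\dots,1$.

> $(\mathrm S_j)$ Whenever $|t-t_*|\le\Lambda'd^2L_j$, some set $E_t$ of at most $jd$ cells satisfies $\|P_{E_t}u_t\|\le e^{-\Lambda L_j}$.

Statement $(\mathrm S_p)$ holds with $E_t=\{1,\dots,m\}$. Assume $(\mathrm S_j)$, put $\tau=\Lambda'd^2\ell_j$, and fix $t$ with $|t-t_*|\le\Lambda'd^2(L_j-\ell_j)$. Then $(\mathrm S_j)$ applies throughout $[t-\tau,t+\tau]$.

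**Step 1. Few sign changes.** Define the TN contractions $\hat M_s=M_s(I-d^{-2}P_{E_s})$. For $x'=(I-d^{-2}P_{E_s})x$, Lemma 4.1(i) gives
$$\|x\|^2-\|\hat M_sx\|^2\ge2d^{-2}\|P_{E_s}x'\|^2+\kappa\|\nabla x'\|^2 .$$
By Lemma 4.1(ii), on a subspace of codimension at most $j-1$ the right side is at least $\kappa\|x'\|^2/(32d^2)$. Since $\|x'\|\ge\|\hat M_sx\|$,
$$\sigma_j(\hat M_s)\le\Big(1+\frac\kappa{32d^2}\Big)^{-1/2}\le e^{-2c_0/d^2}.\tag{8}$$
Let $\hat\Phi=\hat M_{t-1}\cdots\hat M_{t-\tau}$. The product of the $2j$ largest singular values is submultiplicative [22, Theorem 3.3.4]. Hence $\sigma_{2j}(\hat\Phi)\le e^{-c_0\Lambda'\ell_j}$.

By (4), (7) and the monotonicity of $\|u_s\|$,
$$\|u_{t-\tau}\|\le e^{c_0\Lambda'L_j/8}\le e^{c_0\Lambda'\ell_j/2}.$$
Also $u_{s+1}=\hat M_su_s+d^{-2}M_sP_{E_s}u_s$, so
$$\|u_t-\hat\Phi u_{t-\tau}\|\le\Lambda'\ell_j\,e^{-\Lambda L_j}.$$
Since $c_0\Lambda'\ell_j/2\ge\Lambda L_j$, Lemma 4.3(i) yields a vector $f$ with fewer than $2j$ sign changes and
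$$\|u_t-f\|\le(1+\Lambda'\ell_j)e^{-\Lambda L_j}.\tag{9}$$

When $j=1$, (8) bounds the norm of $\hat M_s$, so (9) holds with $f=0$. At $t=t_*$ it reads $1\le(1+\Lambda'\ell_1)e^{-\Lambda\ell_1}$, which is false for large $\Lambda$. It remains to deduce $(\mathrm S_{j/2})$ when $j\ge2$.

**Step 2. Concentration on half as many cells.** Give the exit row that produces the outflow $y_e$ the weight
$$\varpi_e=(\text{row sum})+\sqrt m\,|y_e|/\mathcal Y .$$
These weights are admissible, and $\sum_ey_e^2/\varpi_e\le\mathcal Y^2$. For $t\le t'<t+\tau$, (5) and (9) give
$$\|T^\circ_{t'}f\|\le\mathcal Y+\|P_{E_{t'}}u_{t'}\|+\|u_t-f\|\le(3+\Lambda'\ell_j)e^{-\Lambda L_j}.$$
By Lemma 4.5 and (9), some set $E$ of $jd/2$ cells satisfies
$$\|P_Eu_t\|\le2e^{C_2\ell_j}(3+\Lambda'\ell_j)e^{-\Lambda L_j}\le e^{-\Lambda(L_j-\ell_j)} .$$
The last inequality holds for all $\ell_j\ge1$ once $\Lambda$ is large. Since $L_j-\ell_j=L_{j/2}$, this is $(\mathrm S_{j/2})$. □

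A suitable choice of $t_*$ and $d$ now removes the slow decay hypothesis.

**Proposition 4.7.** *Let $m\le k\le m^2$. For every sequence of observable modes, every free solution satisfies*
$$\|u_k\|\le e^{Cm^2/k}\,m^{-1/2}\sum_{t=0}^{k-1}\big(|y_t^-|+|y_t^+|\big).$$

*Proof.* Let $B$ be a large constant and $\phi(t)=B^2m^2/t$. Choose $t_*$ to maximize $e^{-\phi(t)}\|u_t\|$ over $1\le t\le\lfloor k/2\rfloor$. It suffices to prove
$$\|u_{t_*}\|\le e^{\phi(t_*)}\mathcal Y,\tag{10}$$
because then $\|u_k\|\le\|u_{\lfloor k/2\rfloor}\|\le e^{3B^2m^2/k}\mathcal Y$. Set $d_*=\sqrt{c_0}\,t_*/(4Bm)$, so that $d_*\le m$ and
$$\phi(t_*)=\frac{B\sqrt{c_0}}4\cdot\frac m{d_*}.$$

If $d_*<32$, then $\phi(t_*)\ge C_1m$ for large $B$, and (10) follows from Lemma 4.4.

Otherwise, choose a multiple $d$ of 32 in $[d_*/2,d_*]$. For $0\le s\le t_*/2$,
$$\phi(t_*-s)-\phi(t_*)\le\frac{2B^2m^2s}{t_*^2}=\frac{c_0s}{8d_*^2}\le\frac{c_0s}{8d^2}.$$
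For large $B$ we have $C_3md\le t_*/2$ and $C_3m/d\le\phi(t_*)$. The maximality of $t_*$ therefore gives (7), and Lemma 4.6 gives (10). □

### C. Upper and lower bounds for the error covariance

**Proposition 4.8.** *Consider a section with $n\ge4$ cells that switches among observable modes. For every $\Gamma_{0|-1}>0$ and every $k\ge n-2$,*
$$\Gamma_{k|k}\le Cn^2e^{Cn^2/k}I .$$

*Proof.* Take any trajectory $x_0,\dots,x_k$, and let $x_t'$ be the interior part of $x_t$. Then
$$A_t\operatorname{col}(0,x_t',0)=x_{t+1}-(x_{t+1}-A_tx_t)-A_tH^THx_t .$$
Put $g_t=x_{t+1}'-M_tx_t'$. Comparing with (1) and using $\|A_t\|\le2$,
$$\sum_{t<k}\big(\|g_t\|^2+y_t^-(x_t')^2+y_t^+(x_t')^2\big)\le C\mathcal J .$$
The free solution starting from $x_0'$ is $u_t=x_t'-\sum_{s<t}\Phi_{t,s+1}g_s$. For every $k\ge0$, it follows that
$$\|x_k\|\le\|u_k\|+C\sqrt{(k+1)\mathcal J}.\tag{11}$$
The total absolute outflow generated by $g_s$ is at most $\|g_s\|_1\le\sqrt m\,\|g_s\|$. Hence $u$ satisfies $\mathcal Y\le C\sqrt{k\mathcal J}$.

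For $m\le k\le m^2$, Proposition 4.7 and (11) now give
$$\|x_k\|^2\le Cn^2e^{Cn^2/k}\mathcal J .$$
For $k>m^2$, the same inequality follows by using only the last $m^2$ steps. The conclusion follows from (3). □

To show that this bound cannot be improved, we let the transport in the two directions cancel. Put $\nu_t=\alpha$ if $A_t=A_{\rm FF}$ and $\nu_t=-\beta$ if $A_t=A_{\rm CC}$. A switching sequence is *balanced* if it uses only these two modes and
$$\Big|\sum_{s<t}\nu_s\Big|\le\frac n{10}\qquad\text{for all }t .$$
One example changes mode only when this inequality would otherwise fail. It holds each mode for order $n$ steps at a time.

**Proposition 4.9.** *Let $n\ge n_0$ and let the switching sequence be balanced. For every $k\ge n-2$,*
$$\sup_{\Gamma_{0|-1}>0}\|\Gamma_{k|k}\|\ge cn^2e^{cn^2/k}.$$
*For $k\ge n^2$, the bound $\|\Gamma_{k|k}\|\ge cn^2$ holds for every prior.*

*Proof.* By (3), every trajectory satisfies
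$$\|x_k\|^2\le\|\Gamma_{k|k}\|\big(x_0^T\Gamma_{0|-1}^{-1}x_0+C\mathcal J\big).\tag{12}$$
The prior term tends to zero when $\Gamma_{0|-1}$ is a growing multiple of $I$. We construct trajectories that vanish at both sensors and have small $\mathcal J$.

**Step 1. A moving cutoff.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/5,1/5]$ and zero outside $[-3/10,3/10]$. Put
$$\zeta_t=\frac n2+\sum_{s<t}\nu_s,\qquad\chi_t(l)=\chi\Big(\frac{l-\zeta_t}n\Big).$$
Then $\chi_t$ is supported in $[n/10,9n/10]$, and $\|\chi_t\|^2=n\int\chi^2+O(1)$.

Let $\xi_t$ be the step of the walk at time $t$, so that $\mathbb E\xi_t=\nu_t$. Let $\psi_{t+1}(l)=\mathbb E\psi_t(l-\xi_t)$ on all of $\mathbb Z$, and set $x_t=\chi_t\psi_t$. Then $Hx_t=0$, and
$$(x_{t+1}-A_tx_t)^l=\mathbb E\big[\big(\chi_t(l-\nu_t)-\chi_t(l-\xi_t)\big)\psi_t(l-\xi_t)\big].$$
The difference of cutoffs is $O(n^{-1})$, has mean $O(n^{-2})$, and vanishes if $|l-\zeta_t|\le n/5-1$. Therefore
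$$\|x_{t+1}-A_tx_t\|^2\le C\sum_{\substack{1\le l\le n\\|l-\zeta_t|\ge n/5-2}}\big(n^{-4}\psi_t(l)^2+n^{-2}\nabla\psi_t(l)^2\big).\tag{13}$$
In particular, $\psi\equiv1$ gives
$$\|\chi_{t+1}-A_t\chi_t\|\le Cn^{-3/2}.\tag{14}$$

**Step 2. The factor $n^2$.** Consider the trajectory $\max\{0,1-(k-t)/n^2\}\,\chi_t$. It has at most $n^2$ nonzero residuals, each of norm $O(n^{-3/2})$ by (14). Thus $\mathcal J\le C/n$, while its final state has squared norm at least $cn$.

By (12), the supremum is at least $cn^2$ for every $k$. If $k\ge n^2$, the trajectory starts at zero, so this bound holds for every prior. It remains to treat the case in which $\mu=n^2/k$ exceeds a large constant.

**Step 3. The exponential factor.** Let $\psi_0(l)$ be the multiple of $\chi(6(l-n/2)/n)$ with unit norm. It is supported in $|l-n/2|\le n/20$, and $\|\nabla\psi_t\|\le\|\nabla\psi_0\|\le C/n$. By identity (17) in Appendix A, $\|\psi_k\|^2\ge1-C/\mu$.

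Put $\lambda=n/(2k)\le1$. For either sign, let $\varphi_t(l)=e^{\pm\lambda(l-\zeta_t)}\psi_t(l)$. Then
$$\varphi_{t+1}(l)=\mathbb E\big[e^{\pm\lambda(\xi_t-\nu_t)}\varphi_t(l-\xi_t)\big].$$
The two coefficients of this recursion are at least $\theta/e$. By Hoeffding's lemma, their sum is at most $e^{\lambda^2/8}$. Iterating (17) gives, for $t\le k$,
$$\|\varphi_t\|^2+c\sum_{s<t}\|\nabla\varphi_s\|^2\le e^{\lambda^2k/4+\lambda n/10}.$$
Where $\pm(l-\zeta_t)\ge n/5-2$, we have
$$|\psi_t|\le Ce^{-\lambda n/5}|\varphi_t|,\qquad|\nabla\psi_t|\le Ce^{-\lambda n/5}\big(|\nabla\varphi_t|+\lambda|\varphi_t|\big).$$
Moreover $\lambda^2k/4+\lambda n/10-2\lambda n/5=-7\mu/80\le-\mu/12$. For $x_t=\chi_t\psi_t$, these estimates and (13) give
$$\mathcal J\le C\big(kn^{-4}+n^{-2}(1+k\lambda^2)\big)e^{-\mu/12}\le C\mu n^{-2}e^{-\mu/12},\qquad\|x_k-\psi_k\|^2\le Ce^{-\mu/12}.$$
For large $\mu$ we have $\|x_k\|\ge1/2$, and (12) yields the lower bound $cn^2e^{\mu/13}$. □

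**Remark 4.10.** By Propositions 4.8 and 4.9, a bound of order $n^2$ holds uniformly over priors and switching sequences exactly when $k$ is at least of order $n^2$. A bound polynomial in $n$ holds exactly when $k$ is at least of order $n^2/\log n$. A wave crosses the section in order $n$ steps, yet after any fixed number of crossing times the worst-case covariance is still exponential in $n$.

### D. Residence time in observable modes

The covariance at time $0$ is arbitrary in the next result. It may therefore come from an unobservable interval of any length.

**Proposition 4.11.** *Consider a section with $n\ge4$ cells that switches among observable modes.*

*(i) For every prior and every $k\ge n^2$,*
$$\|\boldsymbol\eta_{k|k}\|\le Cn\,e^{-ck/n^2}\|\boldsymbol\eta_{0|0}\|+Cn^2\hat c .$$
*Hence, for $0<\varepsilon<1$, a residence time of $Cn^2\log(n/\varepsilon)$ steps ensures $\|\boldsymbol\eta_{k|k}\|\le\varepsilon\|\boldsymbol\eta_{0|0}\|+Cn^2\hat c$.*

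*(ii) Let $n\ge n_0$, $\hat c=0$ and $\Gamma_{0|-1}=I$, and let the switching sequence be balanced. Some nonzero initial mean error satisfies $\|\boldsymbol\eta_{k|k}\|>\frac12\|\boldsymbol\eta_{0|0}\|$ for all $k\le cn^2$.*

*Proof.* Since $\Gamma_{t|t}\le\Gamma_{t|t-1}$, (2) gives
$$F_t^T\Gamma_{t|t}^{-1}F_t\le\Gamma_{t|t-1}^{-1}.\tag{15}$$
We also use that, for positive definite $X$ and $Y$,
$$(x+y)^T(X+Y)^{-1}(x+y)\le x^TX^{-1}x+y^TY^{-1}y .\tag{16}$$

**Step 1. Upper bound.** For $t\ge1$ put $\tilde\eta_t=\boldsymbol\eta_{t|t}-\delta_t$ and $V_t=\tilde\eta_t^T\Gamma_{t|t}^{-1}\tilde\eta_t$. By (15) and $\Gamma_{1|0}\ge q_1I$, we have $V_1\le C\|\boldsymbol\eta_{0|0}\|^2$.

Let $\gamma_t=0$ for $t<n^2$ and $\gamma_t=c/n^2$ otherwise. By Proposition 4.8,
$$\Gamma_{t+1|t}\ge(1+\gamma_t)A_t\Gamma_{t|t}A_t^T+\tfrac12q_1I .$$
Now $\tilde\eta_{t+1}=F_{t+1}(A_t\tilde\eta_t+A_t\delta_t)$, and $A_t$ is invertible. Thus (15) and (16) give
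$$V_{t+1}\le\frac{V_t}{1+\gamma_t}+C\hat c^2 .$$
For $k\ge n^2$ it follows that
$$V_k\le Ce^{-ck/n^2}\|\boldsymbol\eta_{0|0}\|^2+Cn^2\hat c^2 .$$
Finally, $\|\boldsymbol\eta_{k|k}\|\le(\|\Gamma_{k|k}\|V_k)^{1/2}+\hat c$ and $\|\Gamma_{k|k}\|\le Cn^2$. This proves (i).

**Step 2. Lower bound.** Take $\boldsymbol\eta_{0|0}=\chi_0$, with $\chi_t$ as in the proof of Proposition 4.9. Now put $\tilde\eta_t=\chi_t-\boldsymbol\eta_{t|t}$, and define $V_t$ as before. Since $H\chi_{t+1}=0$, we have $F_{t+1}\chi_{t+1}=\chi_{t+1}$. Therefore
$$\tilde\eta_{t+1}=F_{t+1}\big(A_t\tilde\eta_t+\chi_{t+1}-A_t\chi_t\big),\qquad\tilde\eta_0=0 .$$
By (14)–(16), $V_{t+1}\le V_t+Cn^{-3}$. By (3), (11) and $\|u_k\|\le\|x_0\|$, we also have $\|\Gamma_{k|k}\|\le C(k+1)$. Hence $\|\tilde\eta_k\|\le Ckn^{-3/2}$. Since $\|\chi_k\|^2=n\int\chi^2+O(1)$, claim (ii) follows for small $c$ and large $n$. □

## 5. Conclusion and future work

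For a freeway section with boundary sensors that switches arbitrarily among known observable modes, the worst-case covariance of the Kalman filter is $n^2e^{\Theta(n^2/k)}$, up to constant factors, for all $k\ge n-2$. The upper bound rests on numerical diffusion and on the absence of shocks. The lower bound comes from switching sequences that cancel the transport, so that information from the middle of the section reaches the sensors only by diffusion. The residence time that halves the mean error, up to the consensus term, can be chosen offline, and its optimal order lies between $n^2$ and $n^2\log n$.

The logarithmic gap in the residence time is left open. It is also open whether the lower bounds persist under the graph constraints of [4], and whether the upper bounds persist when the location of the expansion fan must be estimated. No claim is made here about the error during unobservable intervals.

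## Appendix

### A. Proof of Lemma 4.1

If $S$ is a unit shift on $\mathbb Z$, in either direction, then
$$\|a_0x+a_1Sx\|^2=(a_0+a_1)^2\|x\|^2-a_0a_1\|\nabla x\|^2 .\tag{17}$$

For (i), split $u=u'+u''$, with $u'$ supported on $l\le s_t$ and $u''$ on $l>s_t$. After one step of the walk on $\mathbb Z$, the two parts still have disjoint supports. By (17),
$$\|M_tu\|^2\le\|u\|^2-\theta^2\big(\|\nabla u'\|^2+\|\nabla u''\|^2\big)\le\|u\|^2-\kappa\|\nabla u\|^2 .$$

For (ii), partition $\mathbb Z$ into blocks of $4d$ consecutive integers. Fewer than $j/2$ blocks contain more than $2d$ points of $E$. Require $u$ to vanish at one chosen point of each such block. Then every block $\mathcal B$ contains a point $l'$ with
$$(u^{l'})^2\le\frac1{2d}\sum_{l\in\mathcal B\setminus E}(u^l)^2 .$$
Every $l\in\mathcal B$ satisfies $(u^l)^2\le2(u^{l'})^2+8d\sum_{\mathcal B}(\nabla u)^2$. Summing over $l$ and over the blocks proves (ii). □

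### B. Proof of Lemma 4.2

The entries of $T$ are sums of path weights in the space-time graph of the walk, with one terminal vertex for each row. By the Lindström–Gessel–Viennot formula [17], [18], $\det T_{S,X}$ is the total weight of the vertex-disjoint path families from $X$ to $S$, each counted with the sign of the matching it induces.

Two adjacent walkers cannot exchange places, since a walker that can move right has only such walkers to its right. Disjoint paths therefore keep their order. The rows of $T$ are listed in that order, so every sign is positive. Hence $T$ is TN, and $\sum_S\det T_{S,X}$ is the probability that independent walkers started from $X$ do not meet in a cell by time $t'$.

Let $D(X)=\prod_{i<i'}(x_{i'}-x_i)/(m+1)$, and let $\xi_i$ be the first steps of the walkers. We claim that
$$\mathbb E\,D(X+\xi)\ge D(X).\tag{18}$$
If the $\xi_i$ are identically distributed, then $\mathbb E(x+\xi_i)^a$ is a monic polynomial of degree $a$ in $x$. Thus
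$$\mathbb E\det\big[(x_i+\xi_i)^{a-1}\big]=\det\big[x_i^{a-1}\big],$$
and (18) is an equality. In general, apply this separately to the walkers with $x_i\le s_t$ and to those with $x_i>s_t$. Their two products are independent and nonnegative. The distance between walkers of different groups cannot decrease in this step, which proves (18).

We conclude by induction on $t'-t$. For $t'=t$ the probability is $1\ge D(X)$. For $t'>t$, condition on the first step.

- If two walkers meet, then $D(X+\xi)=0$.
- Otherwise, removing the walkers that have exited deletes factors that are at most one. By the induction hypothesis, the conditional probability is at least $D(X+\xi)$.

Taking expectations and using (18) completes the proof. □

### C. Proof of Lemma 4.3

We use two classical facts [23, Chapters 2 and 5].

- **Whitney's theorem.** Every TN matrix is a limit of matrices all of whose minors are positive.
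- **The Gantmacher–Krein theorem.** A square matrix with positive minors has simple positive eigenvalues. Any combination of the eigenvectors of its $q$ largest eigenvalues has fewer than $q$ sign changes.

Singular values are continuous, and the vectors with fewer than $q$ sign changes form a closed set. We may therefore assume that all minors of $T$ are positive.

For (i), take $f=Tx$ if $q$ is at least the size of $T$. Otherwise let $f$ be the orthogonal projection of $Tx$ onto the span of the leading $q$ eigenvectors of $TT^T$.

For (ii), let $f$ have $r<q$ sign changes. If $T$ has at most $r$ rows, then $\sigma_q(TW)=0$. Otherwise, split the column indices into consecutive nonempty intervals $I_0,\dots,I_r$ on which $f$ has alternating weak signs. Let $X$ consist of the last indices of $I_0,\dots,I_{r-1}$. For every set $S$ of $r+1$ rows and every vector $g$,
$$\det\big[T_{S,X},\,(Tg)_S\big]=\sum_{i=0}^r(-1)^{r-i}\sum_{l\in I_i\setminus X}g^l\det T_{S,X\cup\{l\}} .$$
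For $g=f$ all terms have the same sign. If $|g|\le|f|$, the determinant for $g$ is therefore no larger in absolute value than the one for $f$.

The columns of $T$ indexed by $X$ are independent. Let $U$ be their span. The sum over $S$ of the squared determinants equals the Gram determinant of these columns times $\operatorname{dist}(Tg,U)^2$. Hence
$$\operatorname{dist}(Tg,U)\le\operatorname{dist}(Tf,U)\le\|Tf\| .$$
Taking $g=Wz$ shows that $TW$ is within $\|Tf\|$ of a matrix of rank at most $r<q$. □

### D. Proof of Lemma 4.4

Let $\bar y=\max_{t<m}|y_t^\pm|$, so that $\bar y\le\sqrt m\,\mathcal Y$. Starting from $l_m^-=0$ and $l_m^+=m+1$, define backward in time
$$l_t^-=l_{t+1}^-+\mathbb 1\{l_{t+1}^-<s_t\},\qquad l_t^+=l_{t+1}^+-\mathbb 1\{l_{t+1}^+>s_t+1\}.$$
As long as $l_{t+1}^+-l_{t+1}^-\ge2$, at least one indicator equals one. Hence $l_0^+-l_0^-\le1$.

We show by induction on $m-t+l$ that
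$$|u_t^l|\le(2/\theta)^{m-t+l}\,\bar y\qquad\text{for }1\le l\le l_t^- .$$
There are three cases.

- If $l=1\le s_t$, then $\beta u_t^1=y_t^-$.
- If $2\le l\le s_t$, then $l-1\le l_{t+1}^-$ and $\beta u_t^l=u_{t+1}^{l-1}-(1-\beta)u_t^{l-1}$.
- If $l>s_t$, then $l\le l_{t+1}^-$ and $(1-\alpha)u_t^l=u_{t+1}^l-\alpha u_t^{l-1}\mathbb 1\{l-1>s_t\}$.

In each case the right side involves only an outflow or at most two entries already bounded, which proves the claim. The mirror argument covers $l\ge l_t^+$. At $t=0$ the two ranges contain every cell, so $\|u_0\|\le m(2/\theta)^{2m}\mathcal Y$. □
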